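# The exact minimax risk of order-statistic estimators of integrated volatility under many jumps

Claude

*Autonomous unpublished manuscript*

*Summary.* A semimartingale is observed at $n$ equidistant times. Its spot variance lies in $[a,b]$ with $0<a<b$, its volatility is $\frac12$-Hölder in $L^4$ apart from jumps, and its drift is bounded and mildly regular. The number of sampling intervals containing a jump, possibly endogenous, has $L^2$-norm at most $s=o(n)$. We study the estimators of the integrated volatility that depend only on the order statistics of the increments, such as the unnormalized global jump filters of Inatsugu and Yoshida. Their minimax root mean squared error is asymptotically
$$b\sqrt{2/n}+\frac{2b}{K}\,\frac sn\log\frac ns,$$
where $K>\pi/2$ is the complete elliptic integral of the first kind with modulus $a/b$. So they can be uniformly efficient exactly when $s=o(\sqrt n/\log n)$. For $s\gg\sqrt n/\log n$, trimming or Winsorizing without rescaling loses at least the factor $K$, and the logarithm persists for continuous deterministic volatility with independent compound Poisson jumps. The logarithm disappears if the time order of the increments is used.

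## 1 Introduction

On a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),P)$ carrying a Wiener process $w$, consider
$$X_t=X_0+\int_0^t\beta_u\,du+\int_0^t\sigma_u\,dw_u+J_t\qquad(t\in[0,1]).\tag{1.1}$$
Here $\beta$ and $\sigma$ are càdlàg and adapted, and $J$ is an adapted pure-jump process with finitely many jumps. The target is $\Theta=\int_0^1\sigma_t^2dt$. The data are the increments $\Delta_jX=X_{t_j}-X_{t_{j-1}}$, where $t_j=j/n$.

Classical ways to remove the jumps are thresholding (Mancini [11]) and combining adjacent increments (Barndorff-Nielsen and Shephard [2], Andersen et al. [1]). The global jump filter of Inatsugu and Yoshida [8, 9] instead ranks all the increments, and discards or Winsorizes the largest ones. In [9] the number of contaminated increments may grow like $n^\xi$, and the filter with a moving threshold obeys the efficient central limit theorem when $\xi<1/2$. The increments may be normalized by a spot volatility estimator before ranking, but that theorem does not need it. Without normalization, the estimator is a function of the order statistics alone. Order statistics are also the basis of the recent estimators of a constant scale by González Cázares and Jaramillo [7].

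Jacod and Reiß [10] proved minimax lower bounds for integrated volatility in terms of the jump activity index, rather than the number of jumps. The closest result to ours is due to Comminges et al. [4], who estimate the variance of i.i.d. noise in the presence of $s$ outliers. Their rate is $n^{-1/2}\vee(s/n)\log(en/s)$ if the noise has an arbitrary unknown sub-Gaussian law, and at most $n^{-1/2}\vee s/n$ if the law is known up to scale. Unordered increments of (1.1) lie between these cases, since they resemble a sample from a Gaussian scale mixture. The tail of such a mixture is determined by its centre, so the sub-Gaussian lower bound does not carry over.

In this paper we determine how far any use of the order statistics can go. Over the class of models in Section 2, the minimax root mean squared error of these estimators is asymptotically equivalent to
$$\rho_n=b\sqrt{\frac2n}+\frac{2b}{K}\,\frac sn\log\frac ns,\qquad K=\int_0^{\pi/2}\frac{dt}{\sqrt{1-(a/b)^2\sin^2t}}.\tag{1.2}$$
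Thus no modification of the unnormalized filter reaches $\xi=1/2$ uniformly, and the exact boundary is $s=\sqrt n/\log n$. Beyond the boundary, the moving-threshold estimators of [9] can be improved by at least the factor $K$. For arbitrary estimators the minimax rate is $n^{-1/2}+s/n$, so the logarithm is the price of forgetting the time order.

Section 2 fixes the setting. Section 3 contains two matching lemmas on Gaussian scale mixtures. Section 4 proves (1.2) and compares it with trimming and Winsorization. The models that give the exact constant have endogenous jumps, and Section 5 shows that compound Poisson jumps give the same order. Section 6 treats estimators that use the time order.

We end with a comment on the methods. Passing from a modulus of continuity to an approximation problem by duality, and then to complex analysis, follows Donoho and Liu [5] and Polyanskiy and Wu [13]. To obtain an exact constant we rescale the Laplace transform at a boundary point of its domain. The derivative of a harmonic measure then appears as the length of a gap in a support. The optimal estimator is a smooth Winsorization with a small correction, built from a power of a conformal map and a Cauchy integral. This device resembles Ganelius' construction for Zolotarev's problem; see [14]. Section 6 borrows the Poisson estimator of an exponential; see [3].

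## 2 Symmetric estimators and the class of models

Fix $0<a<b$, $C_0>0$ and a nonnegative sequence $r_n\to0$. Let $s=s_n$ satisfy $1\le s=o(n)$, and put
$$\epsilon=s/n,\qquad L=\log(1/\epsilon),\qquad\tau=2b/K,\qquad Z_j=\sqrt n\,\Delta_jX,\qquad W_j=\sqrt n\,\Delta_jw.$$
Then $\rho_n=b\sqrt{2/n}+\tau\epsilon L$.

Assume that $\sigma$ has finitely many jumps, and let $\tilde\sigma$ be $\sigma$ minus the sum of its jumps. Let $\mathfrak L_n$ be the set of $j$ for which $J$ or $\sigma$ jumps in $(t_{j-1},t_j]$. We denote by $\mathcal P_n$ the class of models (1.1) that satisfy the following conditions.

**[A1]** $\sqrt a\le\sigma_t\le\sqrt b$ and $\|\tilde\sigma_t-\tilde\sigma_u\|_4\le C_0|t-u|^{1/2}$.

**[A2]** $|\beta_t|\le C_0$ and $\sum_j\int_{t_{j-1}}^{t_j}\|\beta_t-\beta_{t_{j-1}}\|_4\,dt\le r_n$.

**[A3]** $\|\#\mathfrak L_n\|_2\le s$.

These are uniform counterparts of Conditions [G1] and [G3] of [9] and of the càdlàg property of the drift. No independence is assumed.

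An estimator is a measurable function of $(Z_1,\dots,Z_n)$, and it may depend on all the constants above. It is **symmetric** if it is invariant under permutations of its arguments. The threshold estimator and the unnormalized global filters are symmetric. Filters normalized by local volatility estimators are not. Define
$$R_n^{\rm sym}=\inf_{T\ \rm symmetric}\ \sup_{\mathcal P_n}\|T-\Theta\|_2,\qquad R_n^{\rm all}=\inf_T\ \sup_{\mathcal P_n}\|T-\Theta\|_2 .$$

We write $\phi_v$ for the $N(0,v)$ density, $\phi_G=\int\phi_v\,G(dv)$, and $\zeta$ for a standard normal variable. Also $d_{\rm TV}(\phi,\phi')=\frac12\|\phi-\phi'\|_1$ and $\operatorname{osc}\psi=\sup\psi-\inf\psi$. Constants $C$ may depend on $a,b,C_0$ and on parameters fixed within a proof. All estimates are uniform over $\mathcal P_n$.

## 3 Gaussian scale mixtures

For an even function $g$, a number $\lambda>0$ and $\theta=1/(2v)$, substitution gives
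$$\int g\,\phi_v\,dx=\sqrt{\frac{\lambda\theta}\pi}\int_0^\infty g\big(\sqrt{\lambda y}\big)\,y^{-1/2}e^{-\lambda\theta y}\,dy.\tag{3.1}$$
So we are led to Laplace transforms on the interval $S=[\frac1{2b},\frac1{2a}]$.

### 3.1 A harmonic measure

Let $k=a/b$, and let $K'$ be the complete elliptic integral with modulus $\sqrt{1-k^2}$. It is classical (Nehari [12, Chapter VI]) that
$$f(\theta)=\frac1K\int_0^{2b\theta}\frac{dt}{\sqrt{(1-t^2)(1-k^2t^2)}}$$
maps the first quadrant conformally onto the rectangle $0<\operatorname{Re}f<1$, $0<\operatorname{Im}f<K'/K$, and is continuous up to the boundary. The sets $[0,\frac1{2b}]$, $S$, $[\frac1{2a},\infty)$ and $i[0,\infty)$ go to the bottom, right, top and left sides, respectively.

Put $\omega=\operatorname{Re}f$ on the closed quadrant and $\omega(\bar\theta)=\omega(\theta)$. By reflection, $\omega$ is harmonic on $\mathcal D=\{\operatorname{Re}\theta>0\}\setminus S$. It is continuous on the closed half-plane, vanishes on the imaginary axis and equals $1$ on $S$. The function $f$ is holomorphic with bounded derivative on the strip $|\operatorname{Re}\theta|\le\frac1{4b}$. Hence
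$$f(\theta)=\tau\theta+O(|\theta|^3)\quad(\theta\to0),\qquad\omega(\theta)\le C\operatorname{Re}\theta.\tag{3.2}$$
On the imaginary axis $f(iu)=i\vartheta(u)$, where $\vartheta(0)=0$ and $\vartheta'(u)=\tau\{(1+4b^2u^2)(1+4a^2u^2)\}^{-1/2}$. Therefore
$$|\vartheta(u)-\tau u|\le C|u|^3,\qquad|\vartheta'(u)-\tau|\le Cu^2\qquad(u\in\mathbb R).\tag{3.3}$$

### 3.2 Close mixtures with distant variances

**Lemma 3.1.** *Let $0<\tau'<\tau$. For all sufficiently small $\eta>0$ there are probability measures $G_+,G_-$ on $[a,b]$, each with at most $C\log(1/\eta)$ support points, such that*
$$d_{\rm TV}(\phi_{G_+},\phi_{G_-})\le\eta,\qquad\int v\,(G_+-G_-)(dv)\ge\tau'\eta\log(1/\eta).$$

*Proof.* We postpone the bound on the supports to step (IV).

(I) Write $\Lambda=\log(1/\eta)$. It suffices to find a finitely supported signed measure $\mu$ on $[a,b]$ of total mass zero with
$$\|\mu\|\le2,\qquad\|\phi_\mu\|_1\le2\eta,\qquad\int v\,d\mu\ge\tau'\eta\Lambda.$$
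Indeed, we can then take $G_\pm=\mu^\pm+(1-\|\mu\|/2)\delta_b$.

Suppose that no such $\mu$ exists along a sequence $\eta\to0$. Give $\ell^1([a,b])\times L^1(\mathbb R)$ the norm $\max\{\|\mu\|/2,\|\phi\|_1/(2\eta)\}$. Consider the subspace of pairs $(\mu,\phi_\mu)$ with $\mu$ finitely supported and of mass zero. On it, the functional $\int v\,d\mu$ has norm at most $\tau'\eta\Lambda$. The Hahn–Banach theorem gives a bounded function $r$ on $[a,b]$ and $\psi\in L^\infty(\mathbb R)$ such that
$$2\|r\|_\infty+2\eta\|\psi\|_\infty\le\tau'\eta\Lambda$$
and $v-r(v)-\int\psi\phi_v$ is annihilated by all these $\mu$. So this function is a constant $c$, and $|c|\le C\Lambda$. We may take $\psi$ even.

(II) Put $h_\Lambda(y)=\Lambda^{-1}\{c+\psi(\sqrt{\Lambda y})\}$ for $y>0$. These functions are uniformly bounded, and each takes its values a.e. in an interval of length $\tau'$. Let
$$F_\Lambda(z)=\int_0^\infty\{y-h_\Lambda(y)\}\,y^{-1/2}e^{-zy}\,dy .$$
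Then $|F_\Lambda|\le C$ on $\operatorname{Re}z\ge1$. Since $\int(x^2-c-\psi)\phi_v=r(v)$, formula (3.1) gives $|F_\Lambda(\Lambda\theta)|\le Ce^{-\Lambda}$ for $\theta\in S$.

The function $\log|F_\Lambda(\Lambda\theta)|+\Lambda\omega(\theta)$ is subharmonic and bounded above on $\{\operatorname{Re}\theta>1/\Lambda\}\setminus S$. It is at most $C$ on $S$, and by (3.2) also on the line $\operatorname{Re}\theta=1/\Lambda$. The maximum principle for subharmonic functions that are bounded above permits the exceptional boundary point $\infty$. It yields
$$|F_\Lambda(z)|\le C\exp\{-\Lambda\omega(z/\Lambda)\}\qquad(\operatorname{Re}z\ge1).$$

(III) Along a subsequence, $h_\Lambda$ converges weakly* in $L^\infty(0,\infty)$. The limit $h$ again takes its values a.e. in an interval of length $\tau'$. The functions $F_\Lambda$ converge pointwise to the Laplace transform $F$ of $\{y-h(y)\}y^{-1/2}$. By (3.2),
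$$|F(z)|\le Ce^{-\tau\operatorname{Re}z}\qquad(\operatorname{Re}z\ge1).$$
For every $x\ge1$, the second primitive of $\{y-h(y)\}y^{-1/2}$ at $t>0$ equals
$$\frac1{2\pi i}\int_{x-i\infty}^{x+i\infty}F(z)z^{-2}e^{tz}\,dz .$$
Letting $x\to\infty$ shows that it vanishes for $t<\tau$. Hence $h(y)=y$ a.e. on $(0,\tau)$. This contradicts $\tau'<\tau$.

(IV) The map $v\mapsto\phi_v$ is holomorphic from $\{\operatorname{Re}v>0\}$ into complex $L^1(\mathbb R)$. Its Taylor polynomial of degree $N$ at $b$ therefore has error at most $C\varrho^N$ on $[a,b]$, for some $\varrho<1$. By Carathéodory's theorem, $G_\pm$ can be replaced by probability measures with at most $N+1$ support points and the same moments up to order $N$. With $N=\lceil C\log(1/\eta)\rceil$, this changes the total variation distance by at most $\eta^2$. It remains to apply (I)–(III) with $\eta-\eta^2$ in place of $\eta$ and a number in $(\tau',\tau)$ in place of $\tau'$. ∎

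### 3.3 A corrected Winsorization

To make the bias of $x^2\wedge A$ as small as $e^{-\lambda}$ under $N(0,b)$, one needs $A$ of about $2b\lambda$. The next lemma lowers this level to about $\tau\lambda$, simultaneously for all $v\in[a,b]$.

**Lemma 3.2.** *Fix $\gamma\in(0,1)$. For every $\lambda\ge1$ in $(\pi K/K')\mathbb N$ there is an even, locally Lipschitz function $g$ with $g(0)=0$ such that:*

(i) *$\psi(x)=x^2-g(x)$ satisfies $\operatorname{osc}\psi\le(1+\gamma)\tau\lambda+C$;*

(ii) *$|g'(x)|\le C\lambda^{-1/2}(1+x^2)$ for $x\ne0$;*

(iii) *$|\int g\,\phi_v\,dx|\le Ce^{-(1-\gamma)\lambda}$ for $v\in[a,b]$.*

*Proof.* (I) Choose $p\in C^\infty(\mathbb R)$ with $p=0$ on $(-\infty,\tau]$, $0\le p'\le1$, and $p'=1$ on $[(1+\gamma)\tau,\infty)$. Then $0\le y-p(y)\le(1+\gamma)\tau$ for $y\ge0$. Put
$$q(y)=y^{-1/2}p(y),\qquad Q(z)=\int_0^\infty q(\tau+y)e^{-zy}\,dy\qquad(\operatorname{Re}z>0).$$
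All derivatives of $q(\tau+y)$ vanish at $y=0$. Those of order $r\ge2$ are integrable, and so are the derivatives of $yq(\tau+y)$ of order $r\ge3$. By integration by parts, $Q$ and $Q'$ extend continuously to $\{\operatorname{Re}z\ge0\}\setminus\{0\}$, with
$$|Q(z)|\le C_r|z|^{-r}\quad(r\ge2),\qquad|Q'(z)|\le C_r|z|^{-r}\quad(r\ge3).\tag{3.4}$$

By the choice of $\lambda$, the function $e^{-\lambda f}$ is real on $(0,\infty)\setminus S$. It extends by reflection to a holomorphic function $\Phi$ on $\mathcal D$ with $|\Phi|=e^{-\lambda\omega}$. Define
$$H(z)=\{\Phi(z/\lambda)-e^{-\tau z}\}\,Q(z).$$
This function is holomorphic on $\lambda\mathcal D$ and is $O(|z|^{-2})$ at infinity. It is continuous up to the imaginary axis, where $H(0)=0$ by (3.2) and (3.4).

At $z=iu$, by (3.3), the factor in braces is bounded by $C\lambda^{-2}|u|^3$, and its $u$-derivative by $C\lambda^{-2}(u^2+|u|^3)$. Together with (3.4), this gives
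$$|H(iu)|+\Big|\frac d{du}H(iu)\Big|\le C\lambda^{-2}(1+|u|)^{-4}\qquad(u\ne0).$$
Since $H(-iu)=\overline{H(iu)}$, the function $\chi(y)=\frac1{2\pi}\int H(iu)e^{iuy}du$ is real. It satisfies
$$(1+|y|)\,|\chi(y)|+|\chi'(y)|\le C\lambda^{-2}.\tag{3.5}$$

(II) Set
$$g(x)=\lambda\{p(y)+y^{1/2}\chi(y)\},\qquad y=x^2/\lambda .$$
By (3.5), $\psi(x)=\lambda\{y-p(y)\}+O(1/\lambda)$ uniformly in $x$, which proves (i). Moreover,
$$|g'(x)|\le2|x|1_{\{x^2\ge\tau\lambda\}}+\lambda^{1/2}|\chi(y)|+2\lambda^{-1/2}x^2|\chi'(y)|,$$
which proves (ii).

(III) Fix a positively oriented contour $\Gamma\subset\mathcal D$ around $S$ on which $\omega\ge1-\gamma$. Let $z\in\lambda S$. Fubini's theorem and Cauchy's theorem give
$$\int_0^\infty\chi(y)e^{-zy}dy=\frac1{2\pi}\int\frac{H(iu)}{z-iu}\,du=\frac1{2\pi i}\oint_{\lambda\Gamma}\frac{H(z')}{z'-z}\,dz'.$$
The part $-e^{-\tau z'}Q(z')$ of $H$ is holomorphic inside $\lambda\Gamma$. It contributes $-e^{-\tau z}Q(z)=-\int_0^\infty q(y)e^{-zy}dy$. Consequently,
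$$\int_0^\infty\{q(y)+\chi(y)\}e^{-zy}dy=\frac1{2\pi i}\oint_{\lambda\Gamma}\frac{\Phi(z'/\lambda)Q(z')}{z'-z}\,dz'=O\big(\lambda^{-2}e^{-(1-\gamma)\lambda}\big).$$
By (3.1), $\int g\phi_v$ is $\lambda^{3/2}\sqrt{\theta/\pi}$ times the left-hand side at $z=\lambda\theta$. This proves (iii). ∎

## 4 Exact minimax risk of symmetric estimators

### 4.1 The upper bound

Fix $\gamma\in(0,1)$, and let $\lambda$ be the smallest element of $(\pi K/K')\mathbb N$ with $(1-\gamma)\lambda\ge L$. With $\psi$ from Lemma 3.2, define the symmetric estimator
$$T_n=\frac1n\sum_{j=1}^n\psi(Z_j).$$

**Lemma 4.1.** $\displaystyle\sup_{\mathcal P_n}\|T_n-\Theta\|_2\le b\sqrt{2/n}+\frac{1+\gamma}{1-\gamma}\,\tau\epsilon L+C\epsilon+o(n^{-1/2})$.

*Proof.* For $t\in[t_{j-1},t_j)$, let $\sigma_t^*$ be the projection of $\sigma_{t_{j-1}}+\tilde\sigma_t-\tilde\sigma_{t_{j-1}}$ onto $[\sqrt a,\sqrt b]$. Put
$$M=\int_0^\cdot\sigma^*dw,\qquad A_j=\int_{t_{j-1}}^{t_j}\beta_t\,dt,\qquad Y_j=\sqrt n\,(\Delta_jM+A_j).$$
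By the local property of stochastic integrals, $Y_j=Z_j$ a.s. on $\{j\notin\mathfrak L_n\}$. The Burkholder–Davis–Gundy inequality gives
$$\|Y_j\|_8\le C,\qquad\|Y_j-\sigma_{t_{j-1}}W_j\|_4\le Cn^{-1/2}.\tag{4.1}$$
We have $T_n-\Theta=D_1+D_2-D_3$, where
$$D_1=\frac1n\sum_j\{\psi(Z_j)-\psi(Y_j)\}+\langle M\rangle_1-\Theta,\qquad D_2=\frac1n\sum_jY_j^2-\langle M\rangle_1,\qquad D_3=\frac1n\sum_jg(Y_j).$$

Only the indices in $\mathfrak L_n$ contribute to $D_1$. So [A3] and Lemma 3.2 (i) yield
$$\|D_1\|_2\le\epsilon(\operatorname{osc}\psi+b)\le\frac{1+\gamma}{1-\gamma}\,\tau\epsilon L+C\epsilon.$$

By Itô's formula,
$$D_2=2\sum_j\int_{t_{j-1}}^{t_j}(M_t-M_{t_{j-1}})\,dM_t+2\sum_jA_j\Delta_jM+\sum_jA_j^2 .$$
The first term has second moment at most $4b^2\sum_j\int_{t_{j-1}}^{t_j}(t-t_{j-1})dt=2b^2/n$. The last term is $O(1/n)$. In the middle term, replacing $A_j$ by $\beta_{t_{j-1}}/n$ costs at most $Cr_nn^{-1/2}$ in $L^2$ by [A2], and the resulting martingale has norm $O(1/n)$. Hence $\|D_2\|_2\le b\sqrt{2/n}+o(n^{-1/2})$.

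In $D_3$, replacing $Y_j$ by $\sigma_{t_{j-1}}W_j$ costs at most $C(\lambda n)^{-1/2}$, by (4.1) and Lemma 3.2 (ii). The variable $g(\sigma_{t_{j-1}}W_j)$ has $L^2$-norm at most $C\lambda^{-1/2}$ by (ii). Its conditional mean given $\mathcal F_{t_{j-1}}$ is bounded by $C\epsilon$ by (iii). Orthogonality of the centred terms gives $\|D_3\|_2\le C\epsilon+C(\lambda n)^{-1/2}$. Since $\lambda\to\infty$, the lemma follows. ∎

### 4.2 The lower bound

The two terms of $\rho_n$ add, rather than their squares. The reason is that adapted jumps can wait for the sampling error to form and then reinforce it.

**Lemma 4.2.** $\liminf_nR_n^{\rm sym}/\rho_n\ge1$.

*Proof.* Fix $\tau'\in(0,\tau)$, $c>0$ and $D>2c$. We first treat the $n$ for which $s\ge n^{1/4}$.

(I) *The models.* Put $\ell=\lceil n/L\rceil$, $m=n-\ell$ and $\eta=2cs/\ell$. Then $\ell=o(n)$, $\eta\to0$ and $\log(1/\eta)\sim L$. Take $G_\pm$ from Lemma 3.1, and for $|u|\le c$ let
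$$G_u=\tfrac12(1-u/c)\,G_++\tfrac12(1+u/c)\,G_- .$$
Then
$$d_{\rm TV}(\phi_{G_u},\phi_{G_0})\le\frac{|u|s}\ell,\qquad\frac\ell n\int v\,(G_u-G_0)(dv)=-Bu,\qquad B\ge\tau'\epsilon\log\frac1\eta .\tag{4.2}$$
Let $\Pi_u$ be the Markov kernel of the maximal coupling. It carries $\phi_{G_u}$ to $\phi_{G_0}$, and moves its argument with total probability $d_{\rm TV}(\phi_{G_u},\phi_{G_0})$.

For each $x\in[-D,0]$ we define a model with $X_0=0$ and $\beta=0$. On $[0,t_m)$ let $\sigma^2=v_x:=b\exp(x\sqrt{2/m})$, and let $J$ vanish on $[0,t_m]$. Put
$$U=\sqrt{m/2}\,\log\Big(\frac1m\sum_{j\le m}W_j^2\Big),$$
and let $\bar U$ be its projection onto $[-c,c]$. Note that $U$ converges in law to $\zeta$.

At time $t_m$, draw $V_1,\dots,V_\ell$ independently from $G_{\bar U}$. Use these values, in increasing order, as the constant values of $\sigma^2$ on the remaining $\ell$ intervals. For $j>m$, draw $Z_j$ from $\Pi_{\bar U}(\sigma_{t_{j-1}}W_j,\cdot)$ at time $t_j$, and let $J$ jump at $t_j$ by $n^{-1/2}(Z_j-\sigma_{t_{j-1}}W_j)$. All draws use auxiliary variables independent of $w$. Thus $\sigma$ and $J$ are adapted, and $Z_j=\sqrt n\,\Delta_jX$.

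Condition on $W_1,\dots,W_m$. The later $W_j$, and the auxiliary variables used by $\Pi_{\bar U}$, are i.i.d. and independent of the $V_i$. So sorting the $V_i$ does not affect the law of the unordered collection of pairs $(\sigma_{t_{j-1}}W_j,Z_j)$, $j>m$. This has two consequences.

- The multiset $\mathcal Z=\{Z_j:j>m\}$ has the law of the multiset of $\ell$ independent draws from $\phi_{G_0}$, whatever $x,W_1,\dots,W_m$ are.
- The number of jumps of $J$ is conditionally binomial, with mean at most $|\bar U|s$.

(II) *The models belong to $\mathcal P_n$.* The volatility is piecewise constant. It has $O(L)=o(s)$ jumps, by the support bound in Lemma 3.1. Therefore
$$\|\#\mathfrak L_n\|_2\le s\|\bar U\|_2+\sqrt{cs}+o(s).$$
Since $\|\bar U\|_2^2\to E[\zeta^2\wedge c^2]<1$, Condition [A3] holds for large $n$. Also $v_x\in[a,b]$ for large $n$, so [A1] and [A2] hold.

(III) *The Bayes risk.* Let $x$ be uniform on $[-D,0]$, and put
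$$y=\sqrt{m/2}\,\log\Big(\frac1{mb}\sum_{j\le m}Z_j^2\Big)=x+U.$$
A symmetric estimator $T$ is a function of $y$ and of the pair $\Xi$ formed by $\mathcal Z$ and the direction of $(Z_1,\dots,Z_m)$. This pair is independent of $(x,U)$.

We have $\Theta=mv_x/n+n^{-1}\sum_iV_i$. The last term differs from its conditional mean given $U$ by at most $b\sqrt\ell/n=o(n^{-1/2})$ in $L^2$. Expand $v_x$, insert $x=y-U$ and use (4.2). On $\{|U|\le c\}$ this gives
$$\Theta=l_n(y)-\alpha U+R,\qquad\alpha=\frac{b\sqrt{2m}}n+B,$$
where $l_n$ is a deterministic affine function and $\|R\|_2=o(n^{-1/2})$.

Let $\mathcal A=\{|U|\le c,\ -D+c\le y\le-c\}$. On this rectangle the joint density of $(y,U)$ is $D^{-1}$ times the density of $U$. Hence, conditionally on $\mathcal A$, the variable $U$ is independent of $(y,\Xi)$. It follows that
$$E\big[(T-l_n(y)+\alpha U)^2\,1_{\mathcal A}\big]\ge\alpha^2\Big(1-\frac{2c}D\Big)P[|U|\le c]\ \operatorname{Var}\big(U\,\big|\,|U|\le c\big).$$
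The maximal risk dominates the Bayes risk, so
$$R_n^{\rm sym}\ge\alpha\Big\{\Big(1-\frac{2c}D\Big)E[\zeta^2;|\zeta|\le c]+o(1)\Big\}^{1/2}-o(n^{-1/2}).\tag{4.3}$$
By (4.2), $\liminf\alpha/\rho_n\ge\tau'/\tau$.

If $s<n^{1/4}$, then $\rho_n\sim b\sqrt{2/n}$. The same argument with $\ell=0$ and $B=0$ gives (4.3) with $\alpha=b\sqrt{2/n}$.

Finally let $D\to\infty$, then $c\to\infty$ and $\tau'\uparrow\tau$. ∎

**Theorem 4.3.** *Suppose that $1\le s=o(n)$. Then, over the class defined by* [A1]–[A3],
$$R_n^{\rm sym}=(1+o(1))\Big\{b\sqrt{\frac2n}+\frac{2b}K\,\frac sn\log\frac ns\Big\}.$$
*In particular, $R_n^{\rm sym}\sim b\sqrt{2/n}$ if and only if $s=o(\sqrt n/\log n)$, and $R_n^{\rm sym}=O(n^{-1/2})$ if and only if $s=O(\sqrt n/\log n)$.*

*Proof.* Combine Lemmas 4.1 and 4.2, and let $\gamma\downarrow0$. For the equivalences, note that $L\asymp\log n$ when $s\le n^{3/4}$, while $sL/\sqrt n\to\infty$ when $s>n^{3/4}$. ∎

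The models in Lemma 4.2 satisfy $\|\#\mathfrak L_n\|_p=O(s)$ for every $p$, as [G3] of [9] requires when $s=n^\xi$.

In Section 5 of [9], only the jumps of the price are counted. If the jumps of the volatility are not counted, the lower bound applies to every estimator. Let $\mathcal P_n'$ be the class of models in which $\sigma$ has values in $[\sqrt a,\sqrt b]$ and is constant on each $[t_{j-1},t_j)$, Condition [A2] holds, and $\|\#\{j:\Delta_jJ\ne0\}\|_2\le s$.

**Theorem 4.4.** *If $1\le s=o(n)$, then $\inf_T\sup_{\mathcal P_n'}\|T-\Theta\|_2\sim\rho_n$, where the infimum is over all estimators.*

*Proof.* The proof of Lemma 4.1 applies with $\sigma^*=\sigma$, because then $Y_j=Z_j$ whenever $\Delta_jJ=0$. In the proof of Lemma 4.2, leave the $V_i$ unsorted. The vector $(Z_j)_{j>m}$ is then itself an i.i.d. sample from $\phi_{G_0}$, independent of $(x,W_1,\dots,W_m)$, and it replaces $\mathcal Z$. ∎

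### 4.3 Trimming and Winsorization

Let $\mathrm{RV}_n=\sum_j(\Delta_jX)^2$. The threshold estimator is at most $\mathrm{RV}_n$. The moving-threshold estimators $\mathbf G_n$ and $\mathbf W_n$ of [9] are at most $q_n^{-1}\mathrm{RV}_n$, where $q_n=1+o(n^{-1/2})$ by Condition [G2$^o$] there. This holds for any cut-off and any normalization.

**Theorem 4.5.** *Suppose that $s=o(n)$ and $s\log n/\sqrt n\to\infty$. Let $T_n'$ be estimators with $T_n'\le(1+c_n)\mathrm{RV}_n$ for constants $c_n=o(n^{-1/2})$. Then*
$$\liminf_n\ \sup_{\mathcal P_n}\|T_n'-\Theta\|_2\big/R_n^{\rm sym}\ge K>\pi/2 .$$

*Proof.* Take $\beta=0$ and $\sigma^2=b$. Define $u_n$ by $P[\zeta^2>u_n]=(s-\sqrt s)/n$, so that $u_n\sim2L$. Let $J$ cancel the $j$-th increment at time $t_j$ whenever $W_j^2>u_n$. The number of jumps is binomial with mean $s-\sqrt s$, so [A3] holds. Since
$$E[\mathrm{RV}_n]\le b-bu_n(s-\sqrt s)/n,$$
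we get $\Theta-E[T_n']\ge(2b+o(1))\epsilon L$. By Theorem 4.3, $R_n^{\rm sym}\sim2b\epsilon L/K$. ∎

## 5 Compound Poisson jumps and continuous volatility

Let $\mathcal Q_n$ be the class of models in which $\beta=0$, $\sigma$ is deterministic and continuous and satisfies [A1], and $J$ is a compound Poisson process independent of $w$ with intensity at most $s/4$. Then $\mathcal Q_n\subset\mathcal P_n$.

**Theorem 5.1.** *Suppose that $s=o(n)$ and $s\log n/\sqrt n\to\infty$. There is $c=c(a,b,C_0)>0$ such that, for large $n$, every symmetric estimator $T$ satisfies*
$$\sup_{\mathcal Q_n}P\big[|T-\Theta|\ge c\,\epsilon L\big]\ge1/3 .$$
*So the minimax risk of symmetric estimators over $\mathcal Q_n$ has the order $(s/n)\log(n/s)$.*

*Proof.* (I) Fix a small $d>0$ with $a+3d\le b$. Apply Lemma 3.1 to the interval $[d,2d]$ with $\eta=\epsilon$, and put
$$\bar G_\pm=\tfrac34\delta_0+\tfrac18\,\mathrm{Unif}[0,2d]+\tfrac18G_\pm .$$
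The means of $\bar G_\pm$ differ by at least $4c\epsilon L$ for some $c=c(d)>0$.

Let $\nu_\pm$ be the law of $\sqrt V\zeta$, with $V\sim\bar G_\pm$ independent of $\zeta$. Then $\nu_\pm=\frac34(\delta_0+\pi_\pm)$, where $\pi_\pm$ are absolutely continuous positive measures of mass $1/3$ and $\|\pi_+-\pi_-\|\le\epsilon/3$. The signed measure
$$\mu=\sum_{i\ge1}\frac{(-1)^{i-1}}i\big(\pi_+^{*i}-\pi_-^{*i}\big)$$
has mass zero, and $\|\mu\|\le\sum_i3^{1-i}\epsilon/3=\epsilon/2$. Its Fourier transform is $\log(\hat\nu_+/\hat\nu_-)$. This logarithmic series is the usual one for a law with an atom of mass greater than $1/2$; see [6]. Writing $\mathrm{CP}(\cdot)$ for the compound Poisson law with a given Lévy measure, we obtain
$$\nu_+*\mathrm{CP}(\mu^-)=\nu_-*\mathrm{CP}(\mu^+).\tag{5.1}$$
Under the sign $\pm$, let $\sqrt nJ$ have Lévy measure $n\mu^\mp$. Its intensity is at most $s/4$.

(II) Under the sign $\pm$, let $V_{(1)}\le\dots\le V_{(n)}$ be an ordered sample from $\bar G_\pm$, independent of $(w,J)$, and put $V_{(0)}=V_{(1)}$. Let $\sigma^2-a$ equal $V_{(j)}$ at $t_j$ and $V_{(j)}+\frac12(V_{(j)}-V_{(j-1)})$ at the midpoint of $[t_{j-1},t_j]$, and interpolate linearly. Then $\sigma^2\in[a,a+3d]$, and its average over $[t_{j-1},t_j]$ is $a+V_{(j)}$.

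The quantile function of $\bar G_\pm$ is $16d$-Lipschitz. By Chernoff's bound, with probability at least $1-1/n$, uniform order statistics satisfy $U_{(j)}-U_{(i)}\le24(j-i+\log n)/n$ for all $i<j$. So, with this probability and with absolute constants $C,C'$,
$$|\sigma_t^2-\sigma_u^2|\le Cd\min\Big\{|t-u|\log n,\ |t-u|+\frac{\log n}n\Big\}\le C'd\,|t-u|^{1/2}.$$
Choose $d$ so that $C'd\le2\sqrt a\,C_0$. On this event, the model obtained by conditioning on the $V_{(j)}$ lies in $\mathcal Q_n$.

(III) The multiset $\{Z_j\}$ has the law of the multiset of $n$ independent draws from $N(0,a)*\nu_\pm*\mathrm{CP}(\mu^\mp)$. By (5.1), $T$ has the same law under both signs. Hence, under one of them, $|T-E\Theta|\ge2c\epsilon L$ with probability at least $1/2$.

Also $\Theta=a+n^{-1}\sum_jV_{(j)}$ has standard deviation $O(n^{-1/2})=o(\epsilon L)$. So, with probability at least $1/2-o(1)$, both $|T-\Theta|\ge c\epsilon L$ and the event in (II) occur. Conditioning on the $V_{(j)}$ proves the first claim. The matching upper bound is Lemma 4.1. ∎

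## 6 Estimators that use the time order

Choose a smooth, real, $2\pi$-periodic function $F(p)=\sum_{k\in\mathbb Z}c_ke^{ikp}$ such that $F(e^{-v/2})=v$ for $v\in[a,b]$. Put $\kappa_k=1+k^2$. For a sequence $z=(z_1,z_2,\dots)$ define
$$\Psi(z)=\operatorname{Re}\sum_{k\in\mathbb Z}c_ke^{-\kappa_k}\sum_{r\ge0}\frac1{r!}\prod_{l=1}^r(\kappa_k+ik\cos z_l).$$

**Lemma 6.1.** *The function $\Psi$ is bounded. If the $z_l$ are i.i.d. $N(0,v)$ with $v\in[a,b]$, then $E[\Psi(z)]=v$. There are $d_l\ge0$ with $\sum_ll\,d_l<\infty$ such that*
$$|\Psi(z)-\Psi(z')|\le\sum_ld_l\min\{2,|z_l-z_l'|\}.$$

*Proof.* Since $|\kappa_k+ik\cos z_l|\le\kappa_k+\frac12$, the series is dominated by $e^{1/2}\sum_k|c_k|$. Taking expectations termwise and using $E[\cos z_l]=e^{-v/2}$ gives $F(e^{-v/2})=v$. Telescoping the products gives the inequality with
$$d_l=\sum_k|kc_k|\,e^{-\kappa_k}\sum_{r\ge l}\frac{(\kappa_k+\frac12)^{r-1}}{r!}.$$
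Finally, $\sum_ll\,d_l\le e^{1/2}\sum_k|kc_k|(\kappa_k+\frac32)$, which is finite because $F$ is smooth. ∎

**Theorem 6.2.** *If $1\le s=o(n)$, then $R_n^{\rm all}\asymp n^{-1/2}+s/n$.*

*Proof.* (I) Set $Z_i=0$ for $i>n$, and let
$$T=\frac1n\sum_{j=1}^n\Psi(Z_j,Z_{j+1},\dots).$$
Extend $(W_i)$ beyond $n$ by independent standard normal variables, and put $\Psi_j=\Psi(\sigma_{t_{j-1}}W_j,\sigma_{t_{j-1}}W_{j+1},\dots)$.

Fix $l$ and write $i=j+l-1$. For all but at most $l(\#\mathfrak L_n+1)$ values of $j$, we have $i\le n$ and $\{j,\dots,i\}\cap\mathfrak L_n=\emptyset$. For these $j$,
$$Z_i-\sigma_{t_{j-1}}W_i=\sqrt n\int_{t_{i-1}}^{t_i}(\tilde\sigma_t-\tilde\sigma_{t_{j-1}})\,dw_t+\sqrt n\int_{t_{i-1}}^{t_i}\beta_t\,dt .$$
The right-hand side has $L^2$-norm at most $C\sqrt{l/n}$. By Lemma 6.1,
$$\Big\|T-\frac1n\sum_j\Psi_j\Big\|_2\le\sum_ld_l\Big\{\frac{2l(s+1)}n+C\sqrt{l/n}\Big\}\le C(\epsilon+n^{-1/2}).$$

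The variables $e_j=\Psi_j-\sigma_{t_{j-1}}^2$ are bounded, and $E[e_j|\mathcal F_{t_{j-1}}]=0$. Setting the arguments of index $l>r$ to zero shows that $e_j$ is within $2\sum_{l>r}d_l$ of an $\mathcal F_{t_{j+r-1}}$-measurable variable. Hence $|E[e_je_{j+r}]|\le C\sum_{l>r}d_l$, which is summable in $r$. So $\|n^{-1}\sum_je_j\|_2\le Cn^{-1/2}$.

Lastly, [A1] and [A3] give $\|n^{-1}\sum_j\sigma_{t_{j-1}}^2-\Theta\|_2\le Cn^{-1/2}+b\epsilon$. This proves the upper bound.

(II) The case $\ell=0$ of the proof of Lemma 4.2 uses neither symmetry nor jumps. It gives $R_n^{\rm all}\ge(1+o(1))\,b\sqrt{2/n}$.

Next put $k=\lfloor s\rfloor$ and $\beta=0$, and let $J$ cancel the first $k$ increments. Let $\sigma^2$ be either $a$ or $b$ on $[0,t_k)$, and $b$ afterwards. Both models lie in $\mathcal P_n$ and give the same law of the data. So $R_n^{\rm all}\ge(b-a)k/(2n)$. ∎

## 7 Concluding remarks

Over $\mathcal P_n$, the rate $\sqrt n$ survives up to $s\asymp\sqrt n$ for general estimators, but only up to $s\asymp\sqrt n/\log n$ for estimators based on the order statistics. The simulations in [9] favour normalizing the increments by a local volatility estimator, although the limit theorem for the moving threshold does not require it. Theorems 4.3, 5.1 and 6.2 show that, once $s\gg\sqrt n/\log n$, some use of the time order is necessary for the optimal rate.

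We have not shown that the normalized filters of [9] attain the rate of Theorem 6.2. We have also not determined the exact constant over the compound Poisson class, or the cost of not knowing $a$, $b$ and $s$, which the estimator of Section 4.1 uses.
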